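# On neural net-based classifiers with perfect training accuracy and non-vanishing loss

Claude

*Autonomous unpublished manuscript*

*Classifieurs par réseaux de neurones sans erreur d'entraînement dont le coût ne tend pas vers zéro*

**Abstract.** Berlyand and Jabin proved that the cross-entropy of a bias-free network vanishes along the gradient flow if every training object stays correctly classified with a fixed gap between logits. We show that correct classification alone is not enough. We construct convolutional networks, finite training sets and open sets of initial parameters for which the gap is positive at all times, while the loss tends to a positive limit. Two layers of weights suffice, and one does not. The gap can be made to decay as slowly as $t^{-1-\varepsilon}$, already with two layers for the absolute value activation, and with enough layers for the ReLU. The exponent $1$ is optimal: a positive gap that is eventually at least $c/t$ forces the loss to vanish. For the ReLU, the failure also occurs for gradient descent from three layers on, and with high probability for stochastic gradient descent from five layers on.

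**Résumé.** Nous construisons des réseaux convolutifs sans biais, des ensembles d'entraînement finis et des ouverts de paramètres initiaux pour lesquels le flot gradient classe strictement bien chaque objet en tout temps, sans que l'entropie croisée tende vers zéro. Sur l'ensemble des architectures considérées, l'exposant critique de décroissance de l'écart entre logits vaut $1$.

## Version française abrégée

Soit $g(\alpha)$ le plus petit écart, sur l'ensemble d'entraînement, entre le logit de la bonne classe et un autre logit. D'après [1], le coût tend vers zéro le long du flot gradient si $g\ge\eta>0$. Nous montrons que l'hypothèse $g\ge c/t$ suffit (Théorème 4), mais que $g\ge t^{-1-\varepsilon}$ ne suffit pas en général (Théorèmes 2 et 3). Les contre-exemples sont convolutifs. Ils utilisent des données particulières, mais valent pour un ouvert de paramètres initiaux.

## 1. Introduction

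The long time behavior of gradient algorithms on classification problems is now well understood once the loss is small. We refer to [13] for linear classifiers, to [10,6] for homogeneous networks, and to [3] for nearly homogeneous ones. For instance, Lyu and Li [10] prove that the loss vanishes, with sharp rates, once it is below $(\log 2)/|T|$, where $|T|$ is the number of equally weighted training objects. Stochastic gradient descent is treated in [11] on the event that the normalized margin stays away from zero.

These assumptions are commonly summarized by saying that the training set is correctly classified, but they ask for more. The note of Berlyand and Jabin [1] isolates the difference. Its Theorem 3 assumes that the correct logit exceeds the others by a fixed $\eta>0$ at all large times. Its French summary, Théorème 0.1, states the same rates without $\eta$. Exact ties make that version fail trivially, as $\alpha\equiv0$ shows. The real question concerns trajectories on which every object is *strictly* well classified forever. Such a trajectory stays in a region without critical points, where a dilation of the parameters always brings the loss as close to $0$ as desired.

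We show that the loss may nevertheless stay positive, and we determine the power of $t$ that can replace $\eta$. The negative results of [15,12] concern the quality of the limiting margin or the speed of convergence to it, in a regime where the loss vanishes. The loss plateaus of [8] hold on finite time windows. The converse question, whether decreasing the loss preserves accuracy, is the subject of [2].

### 1.1. The networks and the loss

We use the setting of [1] and write $D$ for the number of layers of weights, which is $M-1$ there. The parameters are $\alpha=(\alpha^1,\dots,\alpha^D)$. For an object $s\in\mathbb R^{N_0}$, put $X^0=s$ and $X^l_i=\lambda(Y^l_i)$ for $1\le i\le N_l$, where
$$Y^l_i=\sum_{j=0}^{N_{l-1}-N_l}\alpha^l_jX^{l-1}_{i+j}\qquad\text{or}\qquad Y_i^l=\sum_{j=1}^{N_{l-1}}\alpha^l_{i,j}X_j^{l-1}.$$
The activation is $\lambda(\xi)=|\xi|$ or the ReLU $\lambda(\xi)=\xi_+$. The network is *convolutional* if all its layers are of the first kind. There are $K=N_D\ge2$ classes. The logits are $X_i=X_i^D$, and the predicted probabilities are $p_i=e^{X_i}/\sum_je^{X_j}$.

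The training set $T$ is finite and carries a probability measure $\nu>0$. The class of $s$ is $i(s)$. With $q_i(\alpha,s)=X_{i(s)}-X_i$, the loss is
$$L(\alpha,s)=-\log p_{i(s)}=\log\sum_ie^{-q_i},\qquad \bar L(\alpha)=\sum_{s\in T}\nu(s)L(\alpha,s).$$

### 1.2. The three gradient algorithms

A solution of the gradient flow is a locally absolutely continuous curve such that
$$\dot\alpha(t)\in-\partial\bar L(\alpha(t))\quad\text{for a.e. }t\ge0,\tag{1}$$
where $\partial$ is the Clarke subdifferential [4]. Solutions exist for every initial point. We also consider, for integer $t$ and a fixed step $\tau$,
$$\alpha(t+1)=\alpha(t)-\tau\nabla\bar L(\alpha(t)),\tag{2}$$
$$\alpha(t+1)=\alpha(t)-\tau\nabla L(\alpha(t),s(t)),\tag{3}$$
where the objects $s(t)$ are independent with law $\nu$.

We use two known identities. Since $\bar L$ is locally Lipschitz and definable in an o-minimal structure, every solution of (1) satisfies
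$$\frac{d}{dt}\bar L(\alpha(t))=-|\dot\alpha(t)|^2\quad\text{a.e.},\tag{4}$$
see [5, Lemma 5.2 and Theorem 5.8]. Next, the logits are positively homogeneous of degree one in each layer. Hence, at points of differentiability,
$$\alpha^l\cdot\nabla_{\alpha^l}L(\alpha,s)=-\sum_ip_iq_i .\tag{5}$$
The right-hand side is continuous, so the corresponding identity for $\bar L$ extends to $\partial\bar L$. This gives [1, Lemma 2.1]: along (1),
$$\alpha^l\cdot\dot\alpha^l=J:=\sum_s\nu(s)\sum_ip_iq_i,\qquad l=1,\dots,D.\tag{6}$$

### 1.3. Statement of the results

**Definition 1.** The *gap* of $\alpha$ is $g(\alpha)=\min_{s\in T}\min_{i\ne i(s)}q_i(\alpha,s)$.

The sets $\mathcal A$ and $\mathcal A_\eta$ of [1] are $\{g\ge0\}$ and $\{g\geq\eta\}$. In both examples below, one object has a prescribed weight $\nu_0\in(0,1)$ and the others share the remaining weight equally. Uniform weights are therefore allowed.

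**Theorem 2.** *Let $D\ge2$. Let $K\ge3$ be odd if $\lambda(\xi)=|\xi|$, and let $K=3$ if $\lambda(\xi)=\xi_+$. Fix $\gamma>K/(K-2)$ and $\nu_0\in(0,1)$. There exist a convolutional network, a training set of three objects and a non-empty open set $U$ such that every solution of (1) starting in $U$ satisfies*
$$g(\alpha(t))>0\ \text{ for all }t\ge0,\qquad g(\alpha(t))=t^{-\gamma+o(1)},\qquad \lim_{t\to\infty}\bar L(\alpha(t))=\nu_0\log K .$$

For $D=2$ and $K=3$, this example has five parameters and one object per class. Its trajectories slide along corners of $\bar L$. Our second example avoids all corners and survives discretization and noise.

**Theorem 3.** *Let $\lambda(\xi)=\xi_+$, $K=2$ and $D\ge3$. Fix $\gamma>D/(D-2)$ and $\nu_0,\varepsilon\in(0,1)$. There exist a convolutional network, a training set of $2D+1$ objects and a non-empty open set $U$ such that, for all $\alpha(0)\in U$ and $\tau\in(0,1]$, the following holds.*

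*(i) The trajectories of (1) and (2) stay in an open set on which every $L(\cdot,s)$ is smooth, and*
$$g(\alpha(t))>0\ \text{ for all }t\geq 0,\qquad g(\alpha(t))\ge t^{-\gamma}\ \text{ for large }t,\qquad \lim_{t\to\infty}\bar L(\alpha(t))=\nu_0\log2 .$$

*(ii) If $D\ge5$, the same is true for (3) with probability at least $1-\varepsilon$.*

No example can have a gap decaying more slowly than $1/t$. Put $\omega(t)=t^{-1}(\log t)^{-2+2/D}$.

**Theorem 4.** *Consider any network of Section 1.1, and a solution of (1) with $g(\alpha(t))\ge0$ for all $t\ge t_0$. There is a constant $C$, which may depend on the solution, such that $|\alpha(t)|\le C(\log t)^{1/D}$ for large $t$ and one of the following holds:*

*(a) $\bar L(\alpha(t))\le C\omega(t)$ for all large $t$;*

*(b) $\lim\bar L(\alpha(t))>0$, and $g(\alpha(t))\le C\omega(t)$ for all large $t$.*

*Case (a) holds if $D\ge2$ and $\limsup_{t\to\infty}t\,g(\alpha(t))>0$. It also holds if $D=1$ and $g(\alpha(t))>0$ for all $t\ge t_0$.*

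**Remark 1.** In case (a) the gap tends to infinity, so [1, Theorem 3] applies from some time on. Thus, if the constants may depend on the solution, the hypothesis $g\ge\eta$ of that theorem can be weakened to $g\ge\eta/t$. It cannot be weakened to $g\ge t^{-1-\varepsilon}$: take $K$ large in Theorem 2, or $D$ large in Theorem 3.

**Remark 2.** In Theorem 2 the limiting loss can be arbitrarily close to $\log K$, the loss of a uniform guess. In both examples the normalized margin $g/|\alpha|^D$ is always positive and tends to $0$. Margin maximization as in [10,6,11] therefore does not follow from perfect accuracy at all times.

Our examples are open in the initial parameters, but their training sets are special. We do not know whether the same behavior occurs on an open set of initial parameters for generic data, or for fully connected networks. For the ReLU at a fixed depth $D\ge2$, the exact critical exponent also remains open.

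## 2. The proof of Theorem 2

### 2.1. A relation between scale and angle

Both examples rest on one mechanism. The loss depends on a scale $\rho$ and an angular variable $x$. All objects but one have logit differences close to $\rho$, and together they drive $x$ to $0$ like $t^{-\beta}$. The remaining object has logit differences of order $\rho|x|^m$. It pushes $x$ away from $0$, but too weakly if $\beta(m-2)>1$.

In Sections 2 and 3, the symbol $o(\cdot)$ refers to $\rho\to\infty$ and is uniform in the other variables. The positive constants $c,C$ do not depend on $\tau$ or on the threshold $\rho_0$, which is chosen large.

**Lemma 2.1.** *Let $T'$ be a finite set of objects, and let*
$$\mathcal L(\rho,x)=\nu_0\log\big(1+(K-1)e^{-\rho f_0(x)}\big)+\nu_1\sum_{s\in T'}\log\Big(1+\sum_{i\ne i(s)}e^{-\rho f_{s,i}(x)}\Big),$$
*where all the functions $f$ are smooth near $0$. Assume that $f_0=O(|x|^m)$ with $m\ge3$, that $f_{s,i}(0)=1$, and that the vectors $v_{s,i}=\nabla f_{s,i}(0)$ sum to zero. Let $\Theta$ be the mean of the matrices $v_{s,i}\otimes v_{s,i}$, and let $\kappa=\nu_1(K-1)|T'|$. If $\beta_->1/(m-2)$, then for $|x|\le Ce^{-\beta_-\rho}$,*
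$$-\partial_\rho\mathcal L=\kappa e^{-\rho}(1+o(1)),\qquad\nabla_x\mathcal L=\kappa\rho^2e^{-\rho}\big(\Theta x+o(|x|)\big).$$

**Proof.** The first term of $\mathcal L$ contributes $O(|x|^m)=o(e^{-\rho})$ to $\partial_\rho\mathcal L$. It contributes $O(\rho|x|^{m-1})=o(e^{-\rho}|x|)$ to $\nabla_x\mathcal L$.

The derivatives of the second term are $-\nu_1\sum p_{s,i}f_{s,i}$ and $-\nu_1\rho\sum p_{s,i}\nabla f_{s,i}$, where
$$p_{s,i}=\frac{e^{-\rho f_{s,i}}}{1+\sum_{j\neq i(s)}e^{-\rho f_{s,j}}}=\frac{e^{-\rho}}{1+(K-1)e^{-\rho}}\big(1-\rho\,v_{s,i}\cdot x+o(\rho|x|)\big).$$
Insert $\nabla f_{s,i}=v_{s,i}+O(|x|)$ and use $\sum v_{s,i}=0$. □

### 2.2. The network and the three objects

Take $N_0=2K$, $N_1=2K-1$ and $N_2=\dots=N_D=K$. Then $\alpha^1=(a_0,a_1)$, $\alpha^2=(b_0,\dots,b_{K-1})$, and $\alpha^3,\dots,\alpha^D$ are scalars. We work where $a_0$, $b_0$ and these scalars are positive. Put $\pi=\alpha^3\cdots\alpha^D$, with $\pi=1$ if $D=2$.

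Let $\beta=\gamma/K$, and fix $\beta_-$ with $1/(K-2)<\beta_-<\beta$. Let $\sigma=2\sqrt{D\beta/K}$, and define $\mu>0$ by $\mu+\lambda(-\mu)=\sigma$. The training set is
$$\begin{aligned}
s^0&=(0,\dots,0\,;\,1,0,\dots,0),&& i(s^0)=1,\\
s^+&=(1,\dots,1,2\,;\,-\mu,4,0,\dots,0),&& i(s^+)=K,\\
s^-&=(5,\dots,5,6,5\,;\,-(K-1)\mu,0,\dots,0),&& i(s^-)=K-1,
\end{aligned}$$
where the semicolon follows the $K$-th entry. The weights are $\nu(s^0)=\nu_0$ and $\nu(s^\pm)=\nu_1=(1-\nu_0)/2$.

Suppose that $a_1,b_{K-1}>0$. For $s^0$, the only non-zero entries of $X^1$ are $X^1_K=a_1$ and $X^1_{K+1}=a_0$. Its logits are therefore
$$\big(\pi a_1b_{K-1},\ \lambda(z_{K-1}),\dots,\lambda(z_1)\big),\qquad z_j=\pi(a_0b_j+a_1b_{j-1}).\tag{7}$$
The manifold $\Sigma=\{z_1=\dots=z_{K-1}=0\}$ is parametrized by $y$ and $r_1,\dots,r_D>0$ through
$$\alpha^1=r_1\frac{(1,y)}{|(1,y)|},\qquad\alpha^2=r_2\frac{(1,-y,y^2,\dots,y^{K-1})}{|(1,-y,y^2,\dots,y^{K-1})|},\qquad\alpha^l=r_l\quad(l\ge3).$$
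If filters are identified with polynomials in a variable $Z$, as in [7], this is the factorization of $1+y^KZ^K$ by $1+yZ$.

Put $\rho=r_1\cdots r_D$ and $r=\rho^{1/D}$, and define
$$\Omega=\{\alpha\in\Sigma:\ \rho>\rho_0,\ \ 0<y<e^{-\beta_-\rho},\ \ |r_l^2-r_1^2|<1\text{ for all }l\}.$$
On $\Omega$ we have $r_l=r(1+o(1))$. By (7), the $K-1$ logit differences of $s^0$ all equal $\rho f_0(y)$, with $f_0(y)=y^K(1+O(y^2))$.

Each pre-activation $Y^l_i$ of $s^\pm$ either vanishes for all $\alpha$ or is non-zero at $y=0$. The logits of these two objects are thus smooth near $\Omega$, and on $\Omega$ they satisfy
$$X_k/\rho=s_k+y\big(s_{k+1}-\lambda(s_{k+1})\big)+O(y^2),\qquad k=1,\dots,K.$$
The linear term vanishes unless $k=K$. Hence their logit differences are $\rho f_{s,i}(y)$, with $f_{s,i}(0)=1$. For $s^+$, all $K-1$ slopes $f_{s,i}'(0)$ equal $-\sigma$. For $s^-$, one slope equals $(K-1)\sigma$ and the others vanish.

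It follows that $g>0$ on $\Omega$, and that Lemma 2.1 applies to the restriction of $\bar L$ to $\Omega$, with
$$m=K,\qquad\Theta=K\sigma^2/2=2D\beta.\tag{8}$$

### 2.3. The flow slides on $\Sigma$

The next proof uses the classical Lyapunov argument for sliding modes, see [14].

**Lemma 2.2.** *Let $\rho_0$ be large, let $\alpha^*\in\Omega$, and let $\mathcal B$ be a sufficiently small ball centered at $\alpha^*$. Every solution of (1) starting close enough to $\alpha^*$ reaches $\Sigma$ before leaving $\mathcal B$. A solution that reaches $\Sigma\cap\mathcal B$ follows the gradient flow of $\bar L|_\Sigma$ as long as it stays in $\mathcal B$.*

**Proof.** By (7) and the chain rule [4, Theorem 2.3.9], near $\alpha^*$ we have
$$\dot\alpha=F-\sum_j\xi_j\nabla z_j,\qquad\xi_j\in\nu_0\,p_{K+1-j}(\alpha,s^0)\,\partial\lambda(z_j),\tag{9}$$
where $F$ is the continuous field
$$F=-\nu_1\nabla L(\alpha,s^+)-\nu_1\nabla L(\alpha,s^-)+\nu_0\big(1-p_1(\alpha,s^0)\big)\nabla(\pi a_1b_{K-1}).$$
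Denote by $e_{a_1}$ and $e_{b_j}$ the coordinate vectors of the corresponding parameters. On $\Omega$,
$$\nabla z_1=\frac\rho r\big(e_{a_1}+e_{b_1}+o(1)\big),\qquad\nabla z_j=\frac\rho r\big(e_{b_j}+o(1)\big)\quad(j\ge2).$$
The Gram matrix of these gradients is $\Gamma=(\rho/r)^2(\operatorname{diag}(2,1,\dots,1)+o(1))$, which is invertible. Put $\xi^*=\Gamma^{-1}(\nabla z_j\cdot F)_j$. Then (9) gives
$$\dot z=-\Gamma(\xi-\xi^*).\tag{10}$$

We claim that, on $\Omega$, $\xi_j^*$ lies in the interior of the interval $\nu_0\,p_{K+1-j}(\alpha,s^0)\,\partial\lambda(0)$. The first two terms of $F$ are $O(e^{-\rho}\rho/r)$ and the third is $O(y\rho/r)$. Hence $\xi^*=o(1)$, while $p_k(\alpha,s^0)=1/K+o(1)$ for every $k$. This proves the claim for the absolute value.

For the ReLU we must also check that $\xi^*_j>0$. Here $K=3$, so $\beta_->1$ and $y=o(e^{-\rho})$. Consequently $F=\nu_1e^{-\rho}(\nabla S+o(\rho/r))$, where
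$$S=(2X_3-X_1-X_2)(s^+)+(2X_2-X_1-X_3)(s^-).$$
For $s^+=(1,1,2,-\mu,4,0)$ and $s^-=(5,6,5,-2\mu,0,0)$, we have
$$\partial_{a_1}X_k=\frac\rho r\big(s_{k+1}+o(1)\big),\qquad\partial_{b_j}X_k=\frac\rho r\big((s_{k+j})_++o(1)\big).$$
Up to $o(1)$, the components of $(r/\rho)\nabla S$ along $a_1,b_1,b_2$ are therefore
$$(-2\mu-3)+(4+2\mu)=1,\qquad-3+4=1,\qquad6-5=1.$$
Thus $\xi^*=\nu_1e^{-\rho}((1,1)+o(1))$, and the claim follows.

By the claim and continuity, $(\xi-\xi^*)\cdot z\ge c_*|z|$ near $\alpha^*$, for some $c_*>0$ depending on $\alpha^*$. Let $W=(z\cdot\Gamma^{-1}z)^{1/2}$. The matrix $\Gamma$ is smooth and $\dot\alpha$ is locally bounded, so (10) gives
$$\frac d{dt}W^2\le-2c_*|z|+O(|z|^2)\le-c_*|z|$$
in a small ball $\mathcal B$. Hence $W$ decreases at a speed bounded below while it is positive, and it cannot leave $0$. A solution starting close enough to $\alpha^*$ thus reaches $\Sigma$ within $\mathcal B$.

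On $\Sigma$, the velocity is tangent a.e., and by (9) it differs from $F$ by a normal vector. It is therefore the tangential part of $F$, which is minus the gradient of $\bar L|_\Sigma$. □

### 2.4. The end of the proof of Theorem 2

Fix $\alpha^*\in\Omega$. Take $\mathcal B$ so small that $g>0$ on $\mathcal B$ and $\mathcal B\cap\Sigma\subset\Omega$. Lemma 2.2 provides an open neighborhood $U$ of $\alpha^*$ in the full parameter space, from which every solution reaches $\Omega$ while keeping $g>0$.

The metric induced on $\Sigma$ is $\sum_ldr_l^2+(r_1^2+r_2^2)(1+O(y^2))\,dy^2$. In particular $\dot\rho=-\rho^2\big(\sum_lr_l^{-2}\big)\partial_\rho\mathcal L$. By Lemma 2.1 and (8), the motion in $\Omega$ satisfies
$$\dot\rho=h(1+o(1)),\qquad\dot y=-hy(\beta+o(1)),\qquad h=D\kappa\rho^{2-2/D}e^{-\rho}.\tag{11}$$
Thus $\rho$ increases at bounded speed, and $-2\beta<d\log y/d\rho<-\beta_-$. The differences $r_l^2-r_1^2$ are constant by (6). On each bounded time interval, this motion therefore stays in a compact subset of $\Omega$. By Lemma 2.2, the solution follows it forever.

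Now (11) yields $\rho=(1+o(1))\log t$ and $y=t^{-\beta+o(1)}$. The losses of $s^\pm$ tend to $0$. The logit differences of $s^0$ are positive and equal to $\rho f_0(y)=t^{-\gamma+o(1)}$, so its loss tends to $\log K$. □

**Remark 3.** Add $\epsilon>0$ to the second entry of $s^0$. On $\Omega$, the logits become proportional to $(y^K,\epsilon,0,\dots,0)$. A perturbation of size $t^{-\gamma+o(1)}$ therefore changes the predicted class of a training object, although $|\alpha|$ grows only like $(\log t)^{1/D}$.

## 3. The proof of Theorem 3

### 3.1. The network and the training set

Take $N_l=D+2-l$, so that each filter has two entries. Write $\alpha^l=(a_l,-b_l)$ in the polar coordinates
$$a_l=r_l(\cos x_l+\sin x_l),\qquad b_l=r_l(\cos x_l-\sin x_l),$$
with $r_l>0$ and $x\in\mathbb R^D$ small. The Euclidean metric is $2\sum_l(dr_l^2+r_l^2dx_l^2)$. Again put $\rho=r_1\cdots r_D$.

The object of weight $\nu_0$ is $s^0=(D+2,D+1,\dots,1)$, in class $1$. Suppose that $(X_i)$ is a positive arithmetic progression with $X_i-X_{i+1}=d>0$, and that $a>b>0$. Then $aX_i-bX_{i+1}=(a-b)X_i+bd$ is again such a progression, with difference $(a-b)d$. Hence, if all $x_l>0$, every pre-activation of $s^0$ is positive and
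$$(X_1-X_2)(\alpha,s^0)=\prod_l(a_l-b_l)=\rho\prod_l2\sin x_l.\tag{12}$$

The other objects must distinguish between the layers. They do so through a neuron that switches off at a prescribed depth.

**Lemma 3.1.** *Let $1\le j\le D-1$, $A>1$, $B\ge0$ and $\epsilon=\pm1$. There is an object whose logits are positive and smooth near $x=0$, and satisfy*
$$X_1-X_2=\rho\Big(\epsilon+A\sum_{l=1}^Dx_l-B\sum_{l=1}^jx_l+O(|x|^2)\Big).$$

**Proof.** Take $s=(s_1,s_2,s_3,s_4,0,\dots,0)$, with $s_4=B/(D-j)$ and $s_3=(j-\frac12)s_4$. Put $\theta_l=b_l/a_l=1-2x_l+O(x_l^2)$ and $Z^l=X^l/(a_1\cdots a_l)$. Then
$$Z_i^l=(Z_i^{l-1}-\theta_lZ_{i+1}^{l-1})_+.$$
In the layers where they exist, the fourth entry equals $s_4$ and the later entries vanish identically. If $B=0$, so does the third. If $B>0$ and $x$ is small, the third pre-activation is positive for $l<j$ and negative for $l\ge j$. In both cases $Z_3^{j-1}=s_4/2$ at $x=0$.

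Omit for the moment the positive part in the first two entries. Then $Z_2^l=Z_2^j$ for $l\ge j$, and
$$\Psi:=Z_1^D-Z_2^D=Z_1^j-(1+\theta_{j+1}+\dots+\theta_D)Z_2^j.$$
Choose $s_2$ so that $Z_2^j=(A-\epsilon)/2$ at $x=0$, and then $s_1$ so that $\Psi=\epsilon$ there. The final entries are $(A+\epsilon)/2>0$ and $(A-\epsilon)/2>0$. The sequence $Z_2^l$ is non-increasing in $l$, hence positive throughout. The same then holds for $Z_1^l$. This justifies the omission for small $x$.

At $x=0$ we have $\partial_{\theta_l}\Psi=-(A-\epsilon)/2$ for $l>j$, and
$$\partial_{\theta_j}\Psi=-Z_2^{j-1}+(1+D-j)Z_3^{j-1}=-\frac{A-\epsilon}2+\frac B2.$$
The entries $Z_1^j$ and $Z_2^j$ result from $j$ linear convolutions, so they are symmetric in $\theta_1,\dots,\theta_j$. The last formula therefore also gives $\partial_{\theta_l}\Psi$ for $l<j$. Thus
$$\Psi=\epsilon+(A-\epsilon)\sum_lx_l-B\sum_{l\le j}x_l+O(|x|^2).$$
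Multiply by $a_1\cdots a_D=\rho(1+\sum_lx_l+O(|x|^2))$. □

Choose exponents such that
$$\frac1{D-2}<\beta_-<\beta<\beta_+<\frac\gamma D,\qquad0<\delta<1.$$
If $D\ge5$, we can and do also require $\beta_+<1/2$ and $\delta<1-2\beta_+$.

Let $\mathbf 1=(1,\dots,1)\in\mathbb R^D$, and let $\mathbf 1_j$ be the indicator vector of the first $j$ coordinates. Put
$$v_j=A\Big(\mathbf 1-\frac Dj\mathbf 1_j\Big)\quad(1\le j<D),\qquad v_D=\sqrt{\beta D}\;\mathbf 1,$$
with $A$ large. Since $\beta D>1$, Lemma 3.1 gives two objects for each $v_j$, including $v_D$, for which $B=0$. Place the one with $\epsilon=1$ in class $1$ and the other in class $2$. Their logit differences are $\rho(1\pm v_j\cdot x+O(|x|^2))$. These $2D$ objects, each of weight $\nu_1=(1-\nu_0)/(2D)$, complete the training set.

Let $H=D^{-2}\sum_jv_j\otimes v_j$. The vectors $v_1,\dots,v_{D-1}$ form a basis of $\mathbf 1^\perp$. Hence $H\mathbf 1=\beta\mathbf 1$, and we can fix $A$ so that $H\ge\beta+1$ on $\mathbf 1^\perp$.

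### 3.2. An invariant region

Write $x=u\mathbf 1+w$ with $w\perp\mathbf 1$. Put $I=\sum_l|r_l^2-r_1^2|$, and define the open set
$$\Omega=\Big\{I+e^{-\delta(\rho-\rho_0)}<1,\quad e^{-\beta_+\rho}<u<e^{-\beta_-\rho},\quad|w|<u/2\Big\}.$$
On $\Omega$ we have $\rho>\rho_0$, $r_l=\rho^{1/D}(1+o(1))$ and $u/2<x_l<3u/2$. Every $L(\cdot,s)$ is smooth there. The gap is given by (12), so
$$c\rho e^{-D\beta_+\rho}\le g\le C\rho e^{-D\beta_-\rho}.\tag{13}$$
Lemma 2.1 applies with $m=D$ and $\Theta=DH$. With $h=\frac12D\kappa\rho^{2-2/D}e^{-\rho}$, the flow satisfies
$$\dot\rho=h(1+o(1)),\qquad\dot u=-hu(\beta+o(1)),\qquad\dot w=-h(Hw+o(u)).\tag{14}$$
Moreover, for every $s\in T$,
$$|\nabla L(\alpha,s)|\le\rho^Ce^{-\rho}\quad\text{on }\Omega.\tag{15}$$
For $s\ne s^0$ this holds because the logit difference is $\rho+o(1)$. For $s^0$ it follows from (12) and $u^{D-1}\le e^{-\rho}$.

**Lemma 3.2.** *For large $\rho_0$, the set $\Omega$ is forward invariant under (1), and under (2) for every $\tau\in(0,1]$. In both cases $\rho\to\infty$.*

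**Proof.** Along the flow, $I$ is constant by (6). By (14), $\rho$ and $ue^{\beta_+\rho}$ increase, $ue^{\beta_-\rho}$ decreases, and $|w|/u$ decreases wherever it exceeds $1/4$. This gives invariance under (1).

Denote by $+$ the values after one step of (2), and by dots the components of $-\nabla\bar L$. In each layer,
$$(r_l^+)^2=(r_l+\tau\dot r_l)^2+\tau^2r_l^2\dot x_l^2,\qquad\tan(x_l^+-x_l)=\frac{\tau r_l\dot x_l}{r_l+\tau\dot r_l}.$$
Here $\dot r_l/r_l=(1+o(1))h/(D\rho)$ and $\dot x_l=O(hu)$. The increments of $\rho,u,w$ are therefore $\tau$ times the right-hand sides of (14), with new error terms of the same form. Thus $\rho$ and $ue^{\beta_\pm\rho}$ are monotone as before, and
$$|w^+|\le\big(1-\tau h(\beta+1)\big)|w|+o(\tau hu)<u^+/2.$$

Let $\Delta$ be the step. By (5), $\alpha^l\cdot\Delta^l$ does not depend on $l$. Hence, by (15),
$$|I^+-I|\le C|\Delta|^2\le\tau^2\rho^Ce^{-2\rho}.\tag{16}$$
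Meanwhile $e^{-\delta(\rho-\rho_0)}$ decreases by at least $c\tau e^{-(1+\delta)\rho}$, which is larger. This gives invariance under (2).

Finally, $h$ is bounded below while $\rho$ is bounded, so $\rho\to\infty$. □

### 3.3. The stochastic algorithm

We use a stochastic Lyapunov function, in the spirit of [9]. For $u>0$, put $V=I+V_1$, where
$$V_1=e^{-\delta(\rho-\rho_0)}+ue^{\beta_-\rho}+\frac{e^{-\beta_+\rho}}u+\Big(\frac{8|w|^2}{u^2}-1\Big)_+^3.$$
The function $V_1$ is $C^2$, and $\{V<1\}\subset\Omega$.

**Lemma 3.3.** *Let $D\ge5$, let $\rho_0$ be large, and let $\tau\in(0,1]$. The chain (3) started in $\Omega$ leaves $\Omega$ with probability at most $V(\alpha(0))$. On the event that it never leaves, $\rho\to\infty$ almost surely.*

**Proof.** By the first paragraph of the proof of Lemma 3.2, each term of $V_1$ is non-increasing along the flow in $\Omega$. Keeping only the first term gives
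$$-\nabla\bar L\cdot\nabla V_1\le-ce^{-(1+\delta)\rho}.$$

Let $\alpha\in\Omega$ and $\Delta=-\tau\nabla L(\alpha,s)$. By (15) and $\beta_+<1$, along the segment $[\alpha,\alpha+\Delta]$ the scale $\rho$ changes by $o(1)$ and $x$ changes by $o(u)$. In particular $u$ stays positive, while $w/u$ and the four terms of $V_1$ stay bounded. The Hessian of $V_1$ in $\alpha$ is then bounded on this segment by $\rho^Cu^{-2}\le\rho^Ce^{2\beta_+\rho}$.

The bound (16) still holds, because (5) holds for each object separately. Since $\mathbb E\Delta=-\tau\nabla\bar L$, Taylor's formula gives
$$\mathbb EV(\alpha+\Delta)-V(\alpha)\le-c\tau e^{-(1+\delta)\rho}+\tau^2\rho^Ce^{-(2-2\beta_+)\rho}\le-\frac c2\tau e^{-(1+\delta)\rho},\tag{17}$$
where we used $1+\delta<2-2\beta_+$.

Thus $V(\alpha(t))$, stopped at the first exit from $\Omega$, is a non-negative supermartingale. It is at least $1$ at the exit time, which gives the bound on the probability. Summing (17) shows that $\sum_te^{-(1+\delta)\rho(t)}$ is almost surely finite on the event of no exit. Hence $\rho\to\infty$ on that event. □

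### 3.4. The end of the proof of Theorem 3

Let $U=\{V<\varepsilon\}$. This open set contains the points with $I=0$, $w=0$, $u=e^{-\beta\rho}$ and $\rho$ large. By Lemmas 3.2 and 3.3, trajectories from $U$ stay in $\Omega$ and satisfy $\rho\to\infty$. In case (ii), this holds with probability at least $1-\varepsilon$.

By (13), the gap is then always positive and tends to $0$. The loss of $s^0$ tends to $\log2$, and the other losses tend to $0$.

By (15), the speed of $\rho$, or its increment in one step, is at most $\rho^Ce^{-\rho}$. For each $\epsilon\in(0,1)$, the quantity $e^{(1-\epsilon)\rho}$ therefore grows at most linearly in $t$. Hence $\rho\le(1+o(1))\log t$. Since $D\beta_+<\gamma$, (13) gives $g\ge t^{-\gamma}$ for large $t$. □

**Remark 4.** All logits are positive on $\Omega$. Theorem 3 therefore also holds when the last layer has no activation.

## 4. The proof of Theorem 4

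We apply the entropy–entropy dissipation method of [1], with the sharp margin monotonicity of [10], to the *excess* loss
$$E(t)=\bar L(\alpha(t))-L_\infty,\qquad L_\infty=\lim_{t\to\infty}\bar L(\alpha(t)).$$
Constants may now depend on the solution.

If $E$ vanishes at some time, then $\alpha$ is eventually constant by (4). Then $J=0$ by (6), so all $q_i$ vanish and (b) holds. We may thus assume that $E>0$.

Let $R=|\alpha|$. For $t\ge t_0$ all $q_i$ are non-negative, so $R$ is non-decreasing and eventually positive. By (4) and (6),
$$R\dot R=DJ,\qquad-\dot E=|\dot\alpha|^2\ge\dot R^2=D^2J^2/R^2.\tag{18}$$

### 4.1. The key bound

Put $z_{s,i}=e^{-q_i(\alpha,s)}\in(0,1]$. Then $L(\alpha,s)=\log\sum_iz_{s,i}$ and $z_{s,i}/K\le p_i\le z_{s,i}$. Hence $J\le C$, and each $z=z_{s,i}$ satisfies
$$\tfrac12\min(z,1-z)\le z\log(1/z)\le CJ.\tag{19}$$
Let $k(s)\ge1$ be the number of indices $i$ with $z_{s,i}>1/2$, and put $\Lambda(t)=\sum_s\nu(s)\log k(s)$.

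**Lemma 4.1.** *There are $\epsilon_0,C_0>0$ such that, for large $t$, the inequality $J\le\epsilon_0$ implies $\Lambda=L_\infty$, and in all cases*
$$J\ge E\big(\log(1/E)-C_0\big).\tag{20}$$

**Proof.** By (19), $|\bar L-\Lambda|\le CJ$. By (18), $R^2\le Ct$, and hence $\int^\infty J^2\,dt/t<\infty$. Thus $\liminf J=0$, so $L_\infty$ is one of the finitely many possible values of $\Lambda$. Since $|\Lambda-L_\infty|\le CJ+E$, the first assertion follows.

If $J>\epsilon_0$, then (20) holds for large $t$ because $E\to0$. Suppose now that $J\le\epsilon_0$. Let $Q_s$ be the sum of the $p_i(\alpha,s)$ over the indices with $z_{s,i}\le1/2$, and let $Q=\sum_s\nu(s)Q_s$. Then $Q\le CJ$, and
$$L(\alpha,s)=\log\sum_{i:\,z_{s,i}>1/2}z_{s,i}-\log(1-Q_s)\le\log k(s)-\log(1-Q_s).$$
For small $\epsilon_0$, summing over $s$ gives $E\le Q+CQ^2$. It follows that $Q\ge E(1-CE)$.

Each index counted in $Q$ has $z_{s,i}\le Kp_i\le CQ$. Therefore $J\ge Q(\log(1/Q)-C)$. The right-hand side is increasing in $Q$ for small $Q$, and (20) follows. □

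### 4.2. The upper bounds on $E$ and $|\alpha|$

Put $G=\log(1/E)-C_0$, which tends to infinity. By (18) and (20),
$$\dot G\ge\frac{\dot R^2}E=\frac{DJ}{E}\,\frac{\dot R}R\ge DG\,\frac{\dot R}R.$$
Hence $R^D\le CG$. Using (18) and (20) again,
$$\frac d{dt}\frac1E\ge\frac{D^2G^2}{R^2}\ge cG^{2-2/D}.$$
This gives first $1/E\ge ct$, then $G\ge c\log t$, and finally $E\le C\omega(t)$. By the Cauchy–Schwarz inequality,
$$\int_t^{2t}|\dot\alpha|\le\sqrt{tE(t)}\le C(\log t)^{1/D-1}.\tag{21}$$
Summing over dyadic intervals yields $R\le C(\log t)^{1/D}$.

### 4.3. The end of the proof of Theorem 4

By homogeneity, each $q_i$ is $CR^{D-1}$-Lipschitz on the ball of radius $R$. By (21), each $z_{s,i}$ therefore changes by at most a constant factor on $[t,2t]$.

By (18), there is $t'\in[t,2t]$ such that
$$J(t')\le CR(2t)\sqrt{E(t)/t}\le C\omega(t)\log t.$$
If $z_{s,i}(t')\le1/2$, then (19) first gives $\log(1/z_{s,i}(t'))\ge c\log t$, and then $z_{s,i}(t')\le C\omega(t)$. Returning to time $t$, we find that for all large $t$,
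$$z_{s,i}(t)\ge c\qquad\text{or}\qquad z_{s,i}(t)\le C\omega(t).$$
By continuity, each pair $(s,i)$ eventually stays in one of these two cases.

Let $\mathcal I(s)$ be the set of indices in the first case. It contains $i(s)$. At the times $t'$ we have $k(s)=|\mathcal I(s)|$ and $J\le\epsilon_0$. Lemma 4.1 thus gives, for all large $t$,
$$\sum_s\nu(s)\log|\mathcal I(s)|=L_\infty\le\bar L(\alpha(t))\le\sum_s\nu(s)\log\sum_{i\in\mathcal I(s)}z_{s,i}(t)+C\omega(t).$$
Since every $z_{s,i}\le1$, this forces $z_{s,i}\ge1-C\omega(t)$ for all $i\in\mathcal I(s)$.

If each $\mathcal I(s)$ is a singleton, then $L_\infty=0$ and (a) holds. Otherwise $L_\infty>0$, some $q_i$ with $i\ne i(s)$ is at most $C\omega(t)$, and (b) holds. For $D\ge2$ we have $t\omega(t)\to0$, so $\limsup t\,g(\alpha(t))>0$ excludes (b).

Finally, let $D=1$ and $g(\alpha(t))>0$ for all $t\ge t_0$. The linear forms $Y^1_{i(s)}(\cdot,s)$ never vanish along the trajectory. It therefore stays in the open convex cone where they have the same signs as at $\alpha(t_0)$. On this cone, each $q_i$ is concave and homogeneous of degree one. Hence, for $i\ne i(s)$ and $\epsilon>0$,
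$$q_i(\alpha+\epsilon\alpha(t_0),s)\ge q_i(\alpha,s)+\epsilon\,g(\alpha(t_0)).$$
This bounds the derivative of $\bar L$ in the direction $\alpha(t_0)$ at points of differentiability, and the bound passes to $\partial\bar L$. Since $p_{i(s)}\ge1/K$, we obtain
$$\dot\alpha\cdot\alpha(t_0)\ge g(\alpha(t_0))\sum_s\nu(s)(1-p_{i(s)})\ge c\bar L\ge cL_\infty.$$
By (4), $\dot\alpha$ is square integrable. Therefore $L_\infty=0$, and (a) holds. □
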